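\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\dO}{\partial\Omega}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fU}{\mathfrak{U}}
\DeclareMathOperator{\dv}{div}

\title{Boundary Conservation Laws for the Smooth Steering of Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a closed connected manifold, a bracket generating driftless system can carry any smooth positive probability density to any other by a smooth feedback. We ask which densities it can reach on a smooth bounded domain, when the feedback must be smooth up to the boundary and keep the state inside. We give a complete answer under a transversality condition which, on every such domain, holds for an open dense set of systems with two or more inputs. Let $\Sigma_k$ be the set where the $k$-th derived distribution is tangent to the boundary. For each $k\geq1$, a differential operator of order at most $2k-2$, applied to the density, is conserved at every point of $\Sigma_k$. These conservation laws are independent, and they are the only obstructions.

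For systems of step two we show that no smooth domain carries an obstruction. In step three we construct an $(\epsilon,\delta)$-domain in a torus on which the boundary version of the nonholonomic Moser theorem, stated by Khesin and Lee, fails for vector fields that are $C^1$ up to the boundary. A dual argument shows that the first law holds even for continuous feedback at points where the control distribution has locally constant rank and the domain is strongly convex along it.
\end{abstract}

\section{Introduction}

Let $g_1,\dots,g_m$ be smooth vector fields on $\Rd$, $d\ge2$, and let $\Omega$ be a \emph{smooth domain}, that is, a bounded connected open set with $C^\infty$ boundary. We assume throughout that the system
\begin{equation}\label{eq:sys}
\dot\gamma(t)=\sum_{i=1}^m u_i\,g_i(\gamma(t))
\end{equation}
is bracket generating at every point of $\Ob$. Under a feedback $u(t,x)$, an ensemble of states evolves by the continuity equation
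\begin{equation}\label{eq:cty}
\partial_t\rho+\dv(\rho v)=0,\qquad v(t,x)=\sum_{i=1}^m u_i(t,x)g_i(x).
\end{equation}
By a \emph{density} we mean a positive function in $C^\infty(\Ob)$ with integral $1$. We say that a density $\rho_1$ is \emph{smoothly reachable} from a density $\rho_0$ if there is $u\in C^\infty([0,1]\times\Ob;\R^m)$ such that $v$ is tangent to $\dO$ and its time-one flow pushes $\rho_0$ to $\rho_1$.

If the $g_i$ span $\Rd$ at every point, all densities are smoothly reachable from one another. This is Moser's theorem \cite{moser} in its version with boundary \cite{banyaga,dm}, and it even survives corners \cite{bmpr}. With fewer inputs, the case without boundary is settled.

\begin{theorem}\textbf{(\cite{kl} Moser's theorem on closed manifolds)}
Consider a bracket generating distribution on a closed connected manifold. Any two smooth positive probability densities are related by the time-one flow of a time-dependent vector field tangent to the distribution.
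\end{theorem}

See \cite{ac,at} for stronger statements about the diffeomorphism group. The proof in \cite{kl} uses the sub-Laplacian $\Delta_H=-\sum_iX_i^*X_i$, where $X_i=g_i\cdot\nabla$, and the feedback
\begin{equation}\label{eq:moser}
u_i=\frac{X_if}{(1-t)\rho_0+t\rho_1},\qquad \Delta_Hf=\rho_0-\rho_1 .
\end{equation}
Khesin and Lee also state a version for manifolds with boundary whose interior is an $(\epsilon,\delta)$-domain \cite[Theorem 2.12]{kl}. Elamvazhuthi \cite{elam}, who uses the invertibility of $\Delta_H$ as a test for controllability, points out that the boundary regularity needed for this version is not available. He works instead with square integrable controls and weak solutions of \eqref{eq:cty}; see also \cite{egp,notes}. The difficulty lies at the characteristic points, where all the $g_i$ are tangent to $\dO$. Boundary value problems for $\Delta_H$ can lose smoothness there even on the Heisenberg group \cite{jer81}, and the recent regularity theory of \cite{street} excludes such points.

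However, \eqref{eq:moser} is only one feedback among many. In this note we ask what can be reached when \emph{every} smooth feedback is allowed. As in \cite{elam}, we look at the problem first through densities and then through observables.

\subsection{Perron-Frobenius view}

Write $\Omega=\{r>0\}$, with $r$ smooth and $dr\neq0$ on $\dO=\{r=0\}$, and put $\cC=C^\infty(\Ob)$. We identify a vector field $V$ with the operator $V\cdot\nabla$. Let $\cD_0$ be the $\cC$-module generated by the $g_i$, and let $\cD_{k+1}$ be the module generated by $\cD_k$ and $[\cD_k,\cD_k]$. The spaces $D_k(x)=\{V(x):V\in\cD_k\}$ form the \emph{derived flag} of the system. Define
\[
\Sigma_k=\{p\in\dO:\ D_k(p)\subseteq T_p\dO\}.
\]
These are compact sets that decrease with $k$, and $\Sigma_0$ is the characteristic set. By compactness we can fix $\ell\geq1$ with $D_\ell=\Rd$ on $\Ob$. Then $\Sigma_\ell=\emptyset$.

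Our first result says that characteristic points outside $\Sigma_1$ are harmless.

\begin{theorem}\label{thm:away}
\textbf{(No obstruction away from $\Sigma_1$)}
On any smooth domain, two densities that agree on a neighborhood of $\Sigma_1$ in $\Ob$ are smoothly reachable from one another. In particular, all densities are if $\Sigma_1=\emptyset$.
\end{theorem}

\begin{corollary}\label{cor:step2}
\textbf{(Moser's theorem on all domains characterizes step two)}
Suppose that \eqref{eq:sys} is bracket generating on $\Rd$ and that $D_0$ has constant rank. All densities on every smooth domain are smoothly reachable from one another if and only if the fields $g_i$ and $[g_i,g_j]$ span $\Rd$ at every point.
\end{corollary}

To describe what happens on $\Sigma_1$ we need a transversality condition.

\begin{definition}\label{def:reg}
\textbf{(Regular boundary)}
The boundary is \emph{$k$-regular} if, near each $p\in\Sigma_k$, the distribution $D_k$ has constant rank $n$ and a frame $V_1,\dots,V_n$ such that
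\[
dr,\ d(V_1r),\ \dots,\ d(V_nr)\quad\text{are linearly independent at }p.
\]
It is \emph{regular} if it is $k$-regular for every $k\geq0$.
\end{definition}

The condition says that the section $dr|_{D_k}$ of $D_k^*$ over $\dO$ is transverse to the zero section. It does not depend on $r$ or on the frame, and it makes $\Sigma_k$ a submanifold of $\dO$ of codimension $n$.

\begin{theorem}\label{thm:main}
\textbf{(Main result: A complete set of conservation laws)}
Suppose $\dO$ is regular. For $1\leq k<\ell$ there are linear differential operators
\[
P_k:\cC\to C^\infty(\Sigma_k),\qquad P_kF=\sum_{|\beta|\leq2k-2}c_{k,\beta}\,(\partial^\beta F)|_{\Sigma_k},\qquad c_{k,\beta}\in C^\infty(\Sigma_k),
\]
with the following properties.
\begin{enumerate}
\item A density $\rho_1$ is smoothly reachable from a density $\rho_0$ if and only if $P_k\rho_0=P_k\rho_1$ for all $1\le k<\ell$.
\item For $b\in\cC$ we have $P_k(r^{k-1}b)=b|_{\Sigma_k}$, and $P_j(r^{k-1}b)=0$ for $j<k$. In particular $P_1\rho=\rho|_{\Sigma_1}$.
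\item Given any $\varphi_k\in C^\infty(\Sigma_k)$, $1\le k<\ell$, with $\varphi_1>0$, there is a density $\rho$ with $P_k\rho=\varphi_k$ for all $k$.
\end{enumerate}
\end{theorem}

Thus the reachable sets of \eqref{eq:cty} are parametrized by one positive function on $\Sigma_1$ and one arbitrary function on each of $\Sigma_2,\dots,\Sigma_{\ell-1}$. The next result shows that the hypothesis is typical and that the laws do occur.

\begin{theorem}\label{thm:generic}
\textbf{(Regularity is generic)}
\begin{enumerate}
\item Fix a smooth domain and $m\geq2$. For an open dense set of $(g_1,\dots,g_m)\in C^\infty(\Ob;\Rd)^m$, the system is bracket generating on $\Ob$, the boundary is regular, and $\Sigma_1$ is empty or has dimension $d-1-m(m+1)/2$. In particular, for these systems $\Sigma_1=\emptyset$ if $d\leq m(m+1)/2$.
\item Fix a bracket generating system on $\Rd$ for which every $D_k$ has constant rank. Any smooth domain can be made regular by an arbitrarily small smooth perturbation, and all sufficiently small Euclidean balls with a given center are regular. If $\Ob$ is diffeomorphic to a closed ball, then $\Sigma_k\neq\emptyset$ whenever $D_k\neq\Rd$.
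\end{enumerate}
\end{theorem}

The laws can be computed. Here is the answer for the chained form in dimension five, which is the local model of a car with two trailers.

\begin{corollary}\label{cor:chain}
\textbf{(The chained form on a ball)}
Let $\Omega$ be the unit ball of $\R^5$, and let $g_1=\partial_1$ and $g_2=\partial_2+x_1\partial_3+x_3\partial_4+x_4\partial_5$. Then $\rho_1$ is smoothly reachable from $\rho_0$ if and only if $\rho_0=\rho_1$ on the closed curve $\{|x|=1,\ x_1=x_3=0,\ x_2=-x_4x_5\}$ and
\[
(\partial_1^2+\partial_2^2+\partial_3^2-5x_5\partial_5)(\rho_1-\rho_0)=0\quad\text{at }(0,0,0,0,\pm1).
\]
\end{corollary}

The $(\epsilon,\delta)$ condition, recalled in Section \ref{sec:ed}, does not remove the obstruction. The next theorem shows that \cite[Theorem 2.12]{kl} cannot be repaired by choosing another vector field that is $C^1$ up to the boundary.

\begin{theorem}\label{thm:kl}
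\textbf{(An obstructed $(\epsilon,\delta)$-domain)}
There are a bracket generating plane field of step three on the torus $\mathbb T^3$, a connected $(\epsilon,\delta)$-domain $\Omega\subset\mathbb T^3$ with smooth boundary, and a point $p\in\dO$ with the following property. Every $C^1$ vector field $v$ on $\Ob$ that is tangent to the plane field and to $\dO$ satisfies $v(p)=0$ and $\dv v(p)=0$. Hence flows of time-dependent fields of this kind cannot change the value of a density at $p$.
\end{theorem}

The proof of Theorem \ref{thm:main} exchanges one step of the derived flag for one order of vanishing at the boundary, and shows that nothing is lost in the exchange. Its ingredients are classical. Taking adjoints of bracket relations to solve an underdetermined equation is Gromov's idea of algebraic solvability \cite[Section 2.3.8]{gromov}, and Lemma \ref{lem:koszul} is a form of de Rham's division lemma \cite{derham}. The nearest analogue of the $P_k$ that we know is the functional invariant of a volume form at a Morse critical point \cite{cv}. A difference between steps two and three is also known for the metric regularity of smooth domains \cite{jer86,mm}.

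\subsection{Koopman view}

If an observable $\psi$ satisfies $X_i\psi=0$ for all $i$, then $\int_\Omega\psi\rho\,dx$ is conserved. For a bracket generating system such observables are constant. Near a point of $\Sigma_1$, however, there can be observables that concentrate at the point and become invariant in the limit. They give a second proof of the first law at such points, and this proof takes no derivatives of the feedback.

\begin{theorem}\label{thm:cont}
\textbf{(The first law for continuous feedback)}
Let $p\in\Sigma_1$. Suppose that $D_0$ has constant rank near $p$, with frame $V_1,\dots,V_n$, and that the matrix $(V_iV_jr(p))$ is negative definite. Let $\rho$ and $u$ be continuous on $[0,1]\times\Ob$, and suppose that $\rho$, extended by zero, solves \eqref{eq:cty} in the sense of distributions on $(0,1)\times\Rd$. Then $\rho(t,p)$ does not depend on $t$.
\end{theorem}

The matrix is symmetric because $p\in\Sigma_1$, and it is negative definite on small balls by Lemma \ref{lem:ball}. If $\rho_0(p)\neq\rho_1(p)$ at such a point, then no feedback realizing the linear interpolation between the two densities, \eqref{eq:moser} included, is continuous up to the boundary.

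\section{Notation and Background}

A function in $\cC$ vanishes on $\dO$ exactly when it lies in $r\cC$. Each $\cD_k$ is generated by finitely many iterated brackets of the $g_i$, and local frames of $D_k$ can be chosen among them. For $k\geq\ell$, the module $\cD_k$ contains every smooth vector field on $\Ob$. We put
\[
\cA_k=\{V\in\cD_k:\ Vr=0\text{ on }\dO\}\quad(k\geq0),\qquad
\cR_k=\dv(r^k\cD_k)\quad(k\geq1).
\]
Functions in $\cR_k$ have integral zero. We will often use
\begin{equation}\label{eq:leib}
\dv(r^kV)=r^{k-1}\big(k\,Vr+r\dv V\big).
\end{equation}
Moser's argument makes our problem linear.

\begin{lemma}\label{lem:lin}
A density $\rho_1$ is smoothly reachable from $\rho_0$ if and only if $\rho_0-\rho_1\in\dv\cA_0$.
\end{lemma}
\begin{proof}
If $v$ steers $\rho_0$ to $\rho_1$ through the densities $\rho_t$, then $\rho_0-\rho_1=\dv J$ with $J=\int_0^1\rho_tv(t,\cdot)\,dt\in\cA_0$. Conversely, given such a $J\in\cA_0$, put $\rho_t=(1-t)\rho_0+t\rho_1$ and $v=J/\rho_t$. Then $v$ is smooth and tangent to $\dO$, and \eqref{eq:cty} holds. Its flow therefore pushes $\rho_0$ to $\rho_t$.
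\end{proof}

If $\dO$ is $k$-regular, each point of $\Sigma_k$ is the center of an \emph{adapted chart} of $\Ob$,
\[
(r,h,y)\in[0,c)\times(-c,c)^n\times(-c,c)^{d-1-n},\qquad h_j=V_jr,
\]
in which $\Sigma_k=\{r=0,\ h=0\}$. We use these charts for two division lemmas.

\begin{lemma}\label{lem:koszul}
\textbf{(Tangent fields)}
If $\dO$ is $k$-regular, every $Z\in\cA_k$ is the sum of an element of $r\cD_k$ and finitely many fields
\begin{equation}\label{eq:rot}
a\big((Vr)W-(Wr)V\big),\qquad a\in\cC,\quad V,W\in\cD_k .
\end{equation}
\end{lemma}
\begin{proof}
By a partition of unity it suffices to argue locally. In the interior, $Z=r(Z/r)$. Near a point of $\dO\setminus\Sigma_k$ there is $V\in\cD_k$ with $Vr=1$. There $Z=\big((Vr)Z-(Zr)V\big)+(Zr)V$, and $Zr\in r\cC$.

In an adapted chart, write $Z=\sum_jz_jV_j$. Modulo $r\cD_k$ we may assume that the $z_j$ do not depend on $r$. Tangency then gives $\sum_ih_iz_i(h,y)=0$, and differentiation gives $z_j=-\sum_ih_i\partial_{h_j}z_i$. Define the antisymmetric matrix
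\[
a_{ij}(h,y)=\int_0^1t\,(\partial_{h_i}z_j-\partial_{h_j}z_i)(th,y)\,dt .
\]
Then
\[
\sum_ih_ia_{ij}=\int_0^1\Big(t\frac{d}{dt}z_j(th,y)+z_j(th,y)\Big)dt=z_j(h,y),
\]
so $Z=\sum_{i<j}a_{ij}(h_iV_j-h_jV_i)$.
\end{proof}

\begin{lemma}\label{lem:div}
\textbf{(Division with remainder)}
Let $k\geq1$ and let $\dO$ be $k$-regular. There are linear maps $E_k:C^\infty(\Sigma_k)\to\cC$, $W_k:\cC\to\cD_k$ and $Q_k:\cC\to\cC$ such that
\begin{equation}\label{eq:division}
r^{k-1}f=r^{k-1}E_k(f|_{\Sigma_k})+\dv(r^kW_kf)+r^kQ_kf\qquad\text{for all }f\in\cC.
\end{equation}
For $p\in\Sigma_k$ and $s\geq0$, the $s$-jet of $Q_kf$ at $p$ depends only on the $(s+2)$-jet of $f$ at $p$.
\end{lemma}
\begin{proof}
In an adapted chart we have $f=f(0,0,y)+\sum_jf_j\,V_jr+rf_0$, where
\[
f_j=\int_0^1(\partial_{h_j}f)(tr,th,y)\,dt,\qquad f_0=\int_0^1(\partial_rf)(tr,th,y)\,dt .
\]
At a point $(0,0,y)$, the $s$-jets of $f_0,\dots,f_n$ depend only on the $(s+1)$-jet of $f$ at that point. On $\Ob\setminus\Sigma_k$, take generators $U_j$ of $\cD_k$ and put $w=r^2+\sum_j(U_jr)^2>0$. There
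\[
f=\sum_j\frac{f\,U_jr}{w}\,U_jr+r\,\frac{fr}{w}.
\]
Combine these formulas using a fixed partition of unity subordinate to $\Ob\setminus\Sigma_k$ and finitely many adapted charts. We obtain
\[
f=E_k(f|_{\Sigma_k})+k\,(W_kf)r+r\,B_kf
\]
with linear maps $E_k$, $W_k$ and $B_k:\cC\to\cC$. At points of $\Sigma_k$, the $s$-jets of $W_kf$ and $B_kf$ depend only on the $(s+1)$-jet of $f$. By \eqref{eq:leib}, the map $Q_kf=B_kf-\dv W_kf$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:ball}
\textbf{(Small balls)}
Suppose $D_k$ has constant rank near $x_0$, with frame $V_1,\dots,V_n$. Let $\Omega$ be a ball contained in a sufficiently small neighborhood of $x_0$, with $r=(R^2-|x-c|^2)/2$. Then the quadratic form $\sum_{i,j}\xi_i\xi_jV_iV_jr$ is negative definite on $\Ob$, and $\dO$ is $k$-regular.
\end{lemma}
\begin{proof}
For $V=\sum_j\xi_jV_j$ with constant $\xi$,
\[
V^2r=-|V|^2-(x-c)\cdot(DV)V\leq-(c_0-C_0R)|\xi|^2,
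\]
where $c_0,C_0>0$ depend only on the frame near $x_0$. This proves the first claim. Suppose that $\mu\,dr+\sum_j\xi_j\,d(V_jr)=0$ at $p\in\Sigma_k$. Evaluating on $V(p)$ gives $V^2r(p)=0$. Hence $\xi=0$, and then $\mu=0$.
\end{proof}

\section{Proof of the main results}

\subsection{Perron-Frobenius approach}

The central step is the following exchange.

\begin{lemma}\label{lem:exchange}
\textbf{(One bracket for one power of $r$)}
For every $k\geq0$ we have $\cR_{k+1}\subseteq\dv(r^k\cA_k)$. Equality holds if $\dO$ is $k$-regular.
\end{lemma}
\begin{proof}
For $a\in\cC$ and $V,W\in\cD_k$, let
\[
B(a)=a[V,W]+\dv(aV)\,W-\dv(aW)\,V\ \in\cD_{k+1}.
\]
Since $V^*a=-\dv(aV)$, the identity $[V,W]^*=W^*V^*-V^*W^*$ says that $\dv B(a)=0$ for every $a$. Applying this to $r^{k+1}a$ gives
\begin{equation}\label{eq:key}
\dv\big(r^{k+1}B(a)\big)=-(k+1)\dv\Big(r^ka\big((Vr)W-(Wr)V\big)\Big).
\end{equation}
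Every element of $\cD_{k+1}$ is a sum of fields $B(a)$ and an element of $\cD_k$. Both $r\cD_k$ and the fields \eqref{eq:rot} lie in $\cA_k$, so \eqref{eq:key} gives the inclusion. If $\dO$ is $k$-regular, they span $\cA_k$ by Lemma \ref{lem:koszul}, and \eqref{eq:key} read from right to left gives the reverse inclusion.
\end{proof}

Since $\cA_k\subseteq\cD_k$, it follows that on every smooth domain
\begin{equation}\label{eq:nest}
\dv\cA_0\supseteq\cR_1\supseteq\cR_2\supseteq\cdots .
\end{equation}

\begin{lemma}\label{lem:solve}
Let $k\geq1$. If $F\in r^{k-1}\cC$ has integral zero and vanishes near $\Sigma_k$, then $F\in\cR_k$. The boundary need not be regular.
\end{lemma}
\begin{proof}
The compact set $S=\dO\cap\operatorname{supp}F$ does not meet $\Sigma_k$. If the $U_j$ generate $\cD_k$, the field $N_1=\sum_j(U_jr)U_j/\sum_j(U_jr)^2$ is defined near $S$ and satisfies $N_1r=1$. Patching it with $\nabla r/|\nabla r|^2$, we obtain a field $N$ with $Nr=1$ near $\dO$ and $N=N_1$ on a neighborhood $O$ of $S$.

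The flow of $N$ gives collar coordinates $(y,s)\in\dO\times[0,s_0]$ in which $r=s$, $N=\partial_s$ and $dx=\omega(y,s)\,dy\,ds$. Choose a compact neighborhood $S'\subset O$ of $S$ in $\dO$. For small $s_0$ we have $S'\times[0,s_0]\subset O$, and $F$ vanishes on the rest of the collar. Put
\[
a(y,s)=\frac1{\omega(y,s)}\int_0^s(F\omega)(y,s')\,ds' .
\]
Then $\dv(aN)=F$ on the collar, $a$ is a smooth multiple of $s^k$, and $a=0$ for $y\notin S'$. Let $\chi(s)$ be a cutoff equal to $1$ near $0$ and to $0$ near $s_0$. Then $\chi aN=\chi aN_1\in r^k\cD_k$.

The function $F-\dv(\chi aN)$ has integral zero and compact support in the connected open set $\Omega$. Since integration identifies $H^d_c(\Omega)$ with $\R$ \cite{bt}, this function equals $\dv Z$ for some $Z\in C_c^\infty(\Omega;\Rd)$. For $j=\max(k,\ell)$ we have $Z\in r^j\cD_j$. Hence $\dv Z\in\cR_j\subseteq\cR_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:away}]
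Apply Lemma \ref{lem:solve} with $k=1$ to $\rho_0-\rho_1$, and then use \eqref{eq:nest} and Lemma \ref{lem:lin}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:step2}]
If $D_1=\Rd$ everywhere, then $\Sigma_1$ is empty for every domain. Otherwise choose $p$ and a unit vector $\nu\perp D_1(p)$. Let $\Omega$ be the ball of small radius $R$ centered at $p-R\nu$, so that $p\in\Sigma_1$. Lemmas \ref{lem:ball} and \ref{lem:exchange} give $\dv\cA_0=\cR_1$. By \eqref{eq:leib}, every function in $\cR_1$ vanishes at $p$. So densities with different values at $p$ are not smoothly reachable from one another.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $F\in\cC$, define
\[
F_1=F,\qquad F_{k+1}=Q_kF_k,\qquad P_kF=F_k|_{\Sigma_k}.
\]
The sets $\Sigma_k$ are nested, so by Lemma \ref{lem:div} the value $P_kF(p)$ depends only on the $(2k-2)$-jet of $F$ at $p$. Thus $P_k$ has the stated form, and applying it to polynomials shows that its coefficients are smooth. By \eqref{eq:division},
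\begin{equation}\label{eq:step}
P_jF=0\quad\Longrightarrow\quad r^{j-1}F_j=\dv(r^jW_jF_j)+r^jF_{j+1}.
\end{equation}

\emph{Claim. Let $1\leq k<\ell$ and $b\in\cC$. If $F-r^{k-1}b\in\cR_1$, then $P_jF=0$ for $j<k$ and $P_kF=b|_{\Sigma_k}$.}

We show by induction on $j\leq k$ that $r^{j-1}F_j-r^{k-1}b\in\cR_j$. For $j=1$ this is the hypothesis. Suppose that $r^{j-1}F_j-r^{k-1}b=\dv(r^jV)$ with $V\in\cD_j$. By \eqref{eq:leib},
\[
F_j=r^{k-j}b+j\,Vr+r\dv V .
\]
The last two terms vanish on $\Sigma_j$. Hence $P_jF=0$ if $j<k$, and $P_jF=b|_{\Sigma_k}$ if $j=k$. When $j<k$, \eqref{eq:step} gives
\[
r^jF_{j+1}-r^{k-1}b=\dv(r^jZ),\qquad Z=V-W_jF_j\in\cD_j .
\]
The left side lies in $r^j\cC$, so \eqref{eq:leib} forces $Zr=0$ on $\dO$. Thus $Z\in\cA_j$, and Lemma \ref{lem:exchange} gives $\dv(r^jZ)\in\cR_{j+1}$. This completes the induction and proves the claim.

Taking $F=r^{k-1}b$ in the claim proves part 2.

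For part 1, let $F=\rho_0-\rho_1$. If $\rho_1$ is smoothly reachable from $\rho_0$, then $F\in\dv\cA_0=\cR_1$ by Lemmas \ref{lem:lin} and \ref{lem:exchange}. The claim with $b=0$ gives $P_kF=0$ for all $k$. Conversely, suppose that $P_kF=0$ for all $1\leq k<\ell$. Summing \eqref{eq:step} yields
\[
F=\sum_{j=1}^{\ell-1}\dv(r^jW_jF_j)+r^{\ell-1}F_\ell .
\]
The last term has integral zero, because all the other terms do. Since $\Sigma_\ell=\emptyset$, it lies in $\cR_\ell$ by Lemma \ref{lem:solve}. Now \eqref{eq:nest} gives $F\in\dv\cA_0$, and Lemma \ref{lem:lin} applies.

For part 3, look for $F=\sum_kr^{k-1}b_k$. By part 2, the equations $P_kF=\varphi_k$ read
\[
b_k|_{\Sigma_k}=\varphi_k-\sum_{j<k}P_k(r^{j-1}b_j).
\]
They can be solved one after another, since smooth functions on the compact submanifold $\Sigma_k$ extend to $\Ob$. The resulting $F$ is positive near $\Sigma_1$. Choose a cutoff $0\leq\theta\leq1$, equal to $1$ near $\Sigma_1$, with support so small that $F>0$ on it, $\theta\not\equiv1$ and $\int_\Omega\theta F<1$. For a suitable constant $c>0$, the function $\rho=\theta F+c(1-\theta)$ is a density, and $P_k\rho=\varphi_k$ for all $k$.
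\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:chain}]
Let $r=(1-|x|^2)/2$ and $\kappa=-g_2r=x_2+x_1x_3+x_3x_4+x_4x_5$. For $k=0,1,2$, a frame of $D_k$ consists of $g_2$ and the $\partial_j$ with $j\in I_k$, where $I_0=\{1\}$, $I_1=\{1,3\}$ and $I_2=\{1,3,4\}$. Also $D_3=\R^5$. Thus
\[
\Sigma_k=\{|x|=1,\ \kappa=0,\ x_j=0\text{ for }j\in I_k\}.
\]
So $\Sigma_1$ is the stated curve and $\Sigma_2=\{\pm e_5\}$. On $\Sigma_k$ the vectors $x$ and $e_j$, $j\in I_k$, are orthonormal. Suppose that $\nabla\kappa=\mu x+\sum_{j\in I_k}c_je_j$ at a point of $\Sigma_k$. Then $\mu=x\cdot\nabla\kappa=2\kappa-x_2=-x_2$, and the second component gives $1=-x_2^2$, which is impossible. Hence the boundary is regular.

The divergence free fields $Y_1=\partial_1$, $Y_2=\partial_2+x_3\partial_4+x_4\partial_5$ and $Y_3=\partial_3$ generate $\cD_1$. Put $L=\sum_iY_i^2$ and $P=L-5x_5\partial_5$. At $\pm e_5$, the operator $L$ agrees with $\partial_1^2+\partial_2^2+\partial_3^2$, and
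\[
r=Y_jr=LY_jr=\partial_5Y_jr=0,\qquad Y_iY_jr=-\delta_{ij},\qquad x_5\partial_5r=-1 .
\]
For $G=\dv(raY_j)=a\,Y_jr+r\,Y_ja$, the product rule gives $LG=-5Y_ja$ and $x_5\partial_5G=-Y_ja$ at these two points. So $PG=0$ there. In the same way $P(rb)=2b$ there. If $P_1F=0$, then \eqref{eq:step} shows that $PF=2P_2F$ on $\Sigma_2$. The result follows from Theorem \ref{thm:main}.
\end{proof}

\subsection{Koopman approach}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Fix $t$, and put $F=\rho(t,\cdot)-\rho(0,\cdot)$ and $J=\int_0^t\rho v\,dt'$. Then $J$ is a continuous section of $D_0$ on $\Ob$, and
\begin{equation}\label{eq:weak}
\int_\Omega F\psi\,dx=\int_\Omega J\cdot\nabla\psi\,dx\qquad\text{for all }\psi\in\cC .
\end{equation}
Fix a smooth function $0\leq\chi\leq1$ with $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$.

We first show that $J(p)=0$. Take $\psi=\theta\chi(r/s)$ with $\theta\in\cC$ and let $s\to0$. The coarea formula gives $J\cdot\nabla r=0$ on $\dO$. Near $p$, write $J=\sum_jz_jV_j$ and $h_j=V_jr$, so that $\sum_jz_jh_j=0$ on $\dO$. The matrix $(V_ih_j(p))$ is invertible and the $V_i(p)$ are tangent to $\dO$. So the $h_j$ are part of a coordinate system on $\dO$ centered at $p$. Approaching $p$ along the $h_j$-axis gives $z_j(p)=0$.

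Next we construct the observables. We claim that there is a positive definite symmetric bilinear form $H$ on $\Rd$ with
\[
H(V_j(p),\cdot)=-dh_j(p),\qquad j=1,\dots,n.
\]
Complete the $V_j(p)$ to a basis. The equations prescribe the first $n$ rows and columns of $H$, consistently, and the upper left block $(-V_iV_jr(p))$ is positive definite. Taking a large multiple of the identity as the lower right block proves the claim. Put
\[
\phi(x)=r(x)+\tfrac12H(x-p,x-p).
\]
Then $\phi\geq c|x-p|^2$ on $\Ob$ for some $c>0$. Both $V_j\phi$ and its differential vanish at $p$, so $|V_j\phi|\leq C\phi$ in $\Ob$ near $p$. Since $z_j(p)=0$, we obtain
\[
|J\cdot\nabla\phi|=o(\phi)\qquad\text{as }x\to p\text{ in }\Ob .
\]

In boundary coordinates $(r,y)$ centered at $p$, the function $\phi$ is comparable to $r+|y|^2$. Hence $\Omega\cap\{\phi<s\}$ has measure comparable to $s^{(d+1)/2}$ for small $s$. Apply \eqref{eq:weak} to $\psi_s=\chi(\phi/s)$. The right side is $o(s^{(d+1)/2})$. The left side is $(F(p)+o(1))\int_\Omega\psi_s$, and $\int_\Omega\psi_s$ is comparable to $s^{(d+1)/2}$. Therefore $F(p)=0$.
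\end{proof}

\subsection{Genericity}

Let $\ff$ be the free Lie algebra on $\eta_1,\dots,\eta_m$, viewed inside the free associative algebra. Put $\ff_0=\operatorname{span}\{\eta_i\}$, $\ff_{k+1}=\ff_k+[\ff_k,\ff_k]$, $N_k=\dim\ff_k$ and $N_{-1}=0$. Then $N_1=m(m+1)/2$, and $N_k\to\infty$ when $m\geq2$. Choose $b_1,b_2,\dots$ so that the first $N_k$ of them form a basis of $\ff_k$. Let $V_j=b_j(g)$ be the field obtained by substituting $g_i$ for $\eta_i$. Then $V_1,\dots,V_{N_k}$ generate $\cD_k$.

\begin{lemma}\label{lem:subm}
Let $s\geq2^k$. The map that sends the $s$-jet of $g=(g_1,\dots,g_m)$ at $p$ to $(V_1(p),\dots,V_{N_k}(p))$ is a submersion wherever $V_1(p),\dots,V_{N_{k-1}}(p)$ are linearly independent.
\end{lemma}
\begin{proof}
We use Fox's free derivatives \cite{fox}. Each $b\in\ff$ can be written uniquely as $\sum_i(\delta_ib)\eta_i$, and $\delta_i[a,b]=a\,\delta_ib-b\,\delta_ia$. Let $\pi$ be the representation of the free associative algebra on vector fields given by $\pi(\eta_i)=[g_i,\cdot\,]$. Induction on brackets gives
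\begin{equation}\label{eq:var}
\frac{d}{d\tau}\Big|_{\tau=0}b(g+\tau Z)=\sum_{i=1}^m\pi(\delta_ib)Z_i .
\end{equation}
Let $\fU_k$ be the span of the products $a_1\cdots a_q$ with $0\leq q\leq k$ and $a_t\in\ff_{k-t}$ for each $t$. The formula for $\delta_i[a,b]$ shows inductively that $\delta_i\ff_k\subseteq\fU_k$.

The space $\fU_k$ is spanned by those of its defining products $b_{j_1}\cdots b_{j_q}$ that satisfy $j_1\geq\dots\geq j_q$. Indeed, if $j_t<j_{t+1}$, both factors lie in $\ff_{k-t-1}$ and their bracket lies in $\ff_{k-t}$. Exchanging them therefore produces a product of the allowed type, together with a shorter one. For an ordered product, all indices are at most $N_{k-1}$, and
\[
\big(\pi(b_{j_1}\cdots b_{j_q})Y\big)(p)=D^qY(p)\big(V_{j_1}(p),\dots,V_{j_q}(p)\big)+\text{terms in lower derivatives of }Y.
\]
As $V_1(p),\dots,V_{N_{k-1}}(p)$ are independent, these values can be prescribed freely, by choosing the Taylor coefficients of the field $Y$ in order of increasing degree. So every linear map $\fU_k\to\Rd$ has the form $w\mapsto(\pi(w)Y)(p)$. Finally, $b\mapsto(\delta_1b,\dots,\delta_mb)$ is injective from $\ff_k$ to $\fU_k^m$. Hence \eqref{eq:var}, evaluated at $p$, realizes every linear map $\ff_k\to\Rd$.
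\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
For part 1, choose $k_0\geq1$ with $N_{k_0}\geq d$, and let $s=2^{k_0}$. For $k\leq k_0$, let $S_k\subset\dO\times(\Rd)^{N_k}$ consist of the tuples $(p,w_1,\dots,w_{N_k})$ with all $w_j\in T_p\dO$. It is a submanifold of codimension $N_k$. Let $S_k'\subseteq S_k$ be the subset where the $w_j$ are linearly dependent. Stratifying by rank shows that $S'_k$ is a finite union of submanifolds of codimension at least $N_k+\max(d-N_k,0)\geq d$.

Replace $g$ by $g+G$, where $G$ ranges over the $m$-tuples of polynomial fields of degree at most $s$. By Lemma \ref{lem:subm}, the map
\[
(p,G)\mapsto\big(p,V_1(p),\dots,V_{N_k}(p)\big)
\]
is a submersion on the open set where the first $N_{k-1}$ vectors are independent. We apply the parametric transversality theorem on this set, and recall that $\dim\dO=d-1$. For almost every $G$ and all $k\leq k_0$, the resulting map of $p$ is transverse to $S_k$ and misses $S_k'$ wherever those $N_{k-1}$ vectors are independent.

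Fix such a $G$. Since $\Sigma_k\subseteq\Sigma_{k-1}$, induction on $k$ shows that $V_1,\dots,V_{N_k}$ are independent at each point of $\Sigma_k$. They are then a local frame of $D_k$, and transversality to $S_k$ is $k$-regularity. In particular $\Sigma_{k_0}=\emptyset$, and $\Sigma_1$ has codimension $N_1$ in $\dO$. These properties are therefore dense. They are also open, because they are independence conditions on the zero sets $\Sigma_k$ in the compact manifold $\dO$. Lastly, for $m\geq2$ the tuples that are bracket generating on $\Ob$ form an open dense set, by Lobry's theorem \cite{lobry}.

For part 2, replace $r$ near $\Ob$ by $\tilde r=r+\xi\cdot x+c$ with $(\xi,c)$ small. For a local frame $U_1,\dots,U_n$ of $D_k$, the map $(x,\xi,c)\mapsto(\tilde r,U_1\tilde r,\dots,U_n\tilde r)$ is a submersion, already in the variables $(\xi,c)$. So almost every small $(\xi,c)$ gives a regular boundary. Small balls are regular by Lemma \ref{lem:ball}.

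For the last assertion, we may assume after a diffeomorphism that $\Ob$ is the closed unit ball. The nonzero bundle $D_k^\perp$ over $\Ob$ is trivial, so it has a continuous unit section $\nu$. Brouwer's theorem gives a point with $p=\nu(p)$. Then $|p|=1$ and $D_k(p)\perp p$, so $p\in\Sigma_k$.
\end{proof}

\subsection{An obstructed \texorpdfstring{$(\epsilon,\delta)$}{(epsilon,delta)}-domain}\label{sec:ed}

Let $d_c$ be the control distance, and call $d_c(w,\dO)$ the \emph{depth} of $w$. Following \cite[Definition 2.11]{kl}, $\Omega$ is an $(\epsilon,\delta)$-domain if any $q,q'\in\Omega$ with $d_c(q,q')\leq\delta$ are joined by a horizontal curve in $\Omega$ of length at most $d_c(q,q')/\epsilon$, every point $w$ of which has depth at least $\epsilon\min\{d_c(q,w),d_c(q',w)\}$.

\begin{proof}[Proof of Theorem \ref{thm:kl}]
On $\mathbb T^3=(\R/2\pi\mathbb Z)^3$, take the orthonormal frame $g_1=\partial_x$, $g_2=\partial_y+\alpha(x)\partial_z$. Here $\alpha$ is a periodic Morse function with $\alpha(x)=x^2/2$ for $|x|\leq1$. The plane field is bracket generating of step three. Let $\Omega$ be the complement of the closed Euclidean ball of radius $1/2$ about the origin, and let $p=(0,0,1/2)$. In the unit ball we use $r=(x^2+y^2+z^2-1/4)/2$.

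\emph{The obstruction.} A $C^1$ field $v=u_1g_1+u_2g_2$ is tangent to $\dO$ when
\[
xu_1+(y+zx^2/2)u_2=0\quad\text{on }\dO.
\]
Expand at $p$ in the boundary coordinates $(x,y)$, noting that $z=1/2+O(x^2+y^2)$. The linear terms give $u_1(p)=u_2(p)=0$. The coefficients of $x^2$ and $y^2$ then give $\partial_xu_1(p)=\partial_yu_2(p)=0$. So $v(p)=0$ and $\dv v(p)=0$. A flow of such fields fixes $p$, and its Jacobian determinant at $p$ is $1$.

\emph{Three estimates.} Write $\zeta=(x,y)$ and $\varrho=|\zeta|$. In the unit ball, horizontal curves are the lifts of planar curves by $\dot z=x^2\dot y/2$, and lifting preserves length. At unit speed we have $|\dot r-\zeta\cdot\dot\zeta|\leq\varrho/2$, and hence $|\dot r|\leq2\varrho$. The following statements hold near $\dO$ for small $t>0$.
\begin{enumerate}
\item[(a)] If $t\leq\varrho(w)$ and $r(w)\geq t\varrho(w)/4$, then $w$ has depth at least $t/16$. Indeed, $|\dot r|\leq4\varrho(w)$ along curves of length at most $t$ from $w$.
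\item[(b)] For $q\in\Omega$, let $q_t$ be the lift from $q$ of the outward radial ray at unit speed, with any direction if $\zeta(q)=0$. Along it $\dot r\geq\varrho/2$, so $r(q_t)\geq t\varrho(q_t)/4$. By (a), $q_t$ has depth at least $t/16$.
\item[(c)] Lifting a square of side at most $t$ with a corner at $\zeta$ can change $z$ by any amount of modulus at most $t^2(|x|+t/2)$. This follows from Green's formula, with the square placed on the side away from the $y$-axis.
\end{enumerate}

\emph{The $(\epsilon,\delta)$ condition.} Let $0<\tau=d_c(q,q')\leq\delta$. If $q$ has depth at least $2\tau$, a minimizing geodesic will do. Otherwise both points are close to $\dO$. We will fix a large absolute constant $K$, and then take $\delta$ so small that the estimates above apply to all the curves below. The letter $C$ denotes absolute constants independent of $K$.

Suppose first that $\varrho(q)\geq K\tau$. The radial directions at $q$ and $q'$ differ by at most $2/K$, so $|\zeta(q_t)-\zeta(q'_t)|\leq3\tau$ for $t\leq K\tau$. Form a planar loop from the projection of a minimizing geodesic between $q$ and $q'$, the two radial segments of length $K\tau$, and the segment joining their tips. The loop has length at most $(2K+4)\tau$ and lies within $3\tau$ of the first radial segment. On that neighborhood, integration perpendicular to the segment gives a primitive of $x\,dx\wedge dy$ of norm at most $3\tau\max|x|$. Hence the lift from $q_{K\tau}$ of the joining segment misses $q'_{K\tau}$ by a vertical amount at most
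\[
CK\tau^2\big(|x(q'_{K\tau})|+K\tau\big).
\]
By (c), a square of side at most $CK^{2/3}\tau$ corrects this error. So $d_c(q_{K\tau},q'_{K\tau})\leq CK^{2/3}\tau$. Fix $K$ so that this is at most $K\tau/32$. By (b), a minimizing geodesic between the two tips stays at depth at least $K\tau/32$.

Suppose now that $\varrho(q)<K\tau$, and put $M=100K\tau$. Follow the two radial lifts until $\varrho=M$. From the first tip, lift the shorter arc of the circle $\varrho=M$ to a point on the vertical line through the second tip. The corresponding planar loop lies in $\{\varrho\leq M\}$ and has length at most $6M$, so the vertical error is at most $3M^3$. By (c), it is corrected by at most $384$ squares of side at most $M/4$. On the arc and on the squares we have $M/2\leq\varrho\leq2M$ and $|z-z(q)|\leq CM^3$. For small $\delta$ it follows that
\[
r\geq r(q)+\tfrac12(\varrho^2-K^2\tau^2)-CM^3\geq\varrho^2/4 .
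\]
By (a), these points have depth at least $M/32$.

In both cases we have joined $q$ to $q'$ by two radial lifts and a middle part, with total length at most $CK\tau$. The radial parts satisfy (b), and the middle part has depth at least $K\tau/32$. So the curve stays in $\Omega$ and satisfies the definition with an absolute constant $\epsilon>0$.
\end{proof}

\begin{remark}\textbf{(Tracking curves of densities)}
The sufficiency proof in Theorem \ref{thm:main} builds the controls from $F$ by fixed linear operations that preserve smooth dependence on a parameter. We may therefore apply it to $F=-\partial_t\rho_t$. When the boundary is regular, a smooth curve of densities is thus realized by a smooth feedback tangent to $\dO$ exactly when every $P_k\rho_t$ is constant in time.
\end{remark}

\begin{remark}\textbf{(Boundaries that are not regular)}
We do not classify reachable sets when the boundary is not regular, and even the first law can fail there. Take $g_1=\partial_x$, $g_2=\partial_y+x^2\partial_z$ and a domain that agrees with $\{z>0\}$ near the origin. Then $0\in\Sigma_1$. But for a cutoff $\theta$ of small support, equal to $1$ near the origin, the field $\theta x\,g_1$ lies in $\cA_0$ and has divergence $1$ at the origin.
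\end{remark}

\begin{thebibliography}{99}

\bibitem{ac} A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 26:2503--2509, 2009.

\bibitem{at} S. Arguill\`ere and E. Tr\'elat. Sub-Riemannian structures on groups of diffeomorphisms. \emph{J. Inst. Math. Jussieu}, 16:745--785, 2017.

\bibitem{banyaga} A. Banyaga. Formes-volume sur les vari\'et\'es \`a bord. \emph{Enseign. Math.}, 20:127--131, 1974.

\bibitem{bt} R. Bott and L. W. Tu. \emph{Differential Forms in Algebraic Topology}. Springer, 1982.

\bibitem{bmpr} M. Bruveris, P. W. Michor, A. Parusi\'nski, and A. Rainer. Moser's theorem on manifolds with corners. \emph{Proc. Amer. Math. Soc.}, 146:4889--4897, 2018.

\bibitem{cv} Y. Colin de Verdi\`ere and J. Vey. Le lemme de Morse isochore. \emph{Topology}, 18:283--293, 1979.

\bibitem{dm} B. Dacorogna and J. Moser. On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7:1--26, 1990.

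\bibitem{derham} G. de Rham. Sur la division de formes et de courants par une forme lin\'eaire. \emph{Comment. Math. Helv.}, 28:346--352, 1954.

\bibitem{elam} K. Elamvazhuthi. A linear test for global nonlinear controllability. arXiv:2405.09108, 2024.

\bibitem{notes} K. Elamvazhuthi. Notes on generative modeling for feedback control and planning. arXiv:2609.33164, 2026.

\bibitem{egp} K. Elamvazhuthi, D. Gadginmath, and F. Pasqualetti. Denoising diffusion-based control of nonlinear systems. arXiv:2402.02297, 2024.

\bibitem{fox} R. H. Fox. Free differential calculus I. \emph{Ann. of Math.}, 57:547--560, 1953.

\bibitem{gromov} M. Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem{jer81} D. Jerison. The Dirichlet problem for the Kohn Laplacian on the Heisenberg group, II. \emph{J. Funct. Anal.}, 43:224--257, 1981.

\bibitem{jer86} D. Jerison. The Poincar\'e inequality for vector fields satisfying H\"ormander's condition. \emph{Duke Math. J.}, 53:503--523, 1986.

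\bibitem{kl} B. Khesin and P. Lee. A nonholonomic Moser theorem and optimal transport. \emph{J. Symplectic Geom.}, 7:381--414, 2009. Statement numbers refer to arXiv:0802.1551.

\bibitem{lobry} C. Lobry. Une propri\'et\'e g\'en\'erique des couples de champs de vecteurs. \emph{Czechoslovak Math. J.}, 22:230--237, 1972.

\bibitem{mm} R. Monti and D. Morbidelli. Regular domains in homogeneous groups. \emph{Trans. Amer. Math. Soc.}, 357:2975--3011, 2005.

\bibitem{moser} J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120:286--294, 1965.

\bibitem{street} B. Street. A priori estimates for maximally subelliptic quadratic forms. arXiv:2602.02441, 2026.

\end{thebibliography}
\end{document}
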